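# UNIFORM CONFIDENCE BANDS FOR A MONOTONE FAILURE RATE THAT ARE NARROWEST, UP TO A CONSTANT, AT EVERY DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

We study uniform confidence bands, of level at least 90%, for a failure rate which is monotone in a known direction. The data may be randomly censored. Width is measured on the logarithmic scale and truncated at one. For every sample size and every such failure rate, we determine up to an absolute constant which width functions a valid band can have. Given any weighted $L^p$ norm of the width, $1\le p\le\infty$, we then construct from the naive estimator a single valid band. At every failure rate in the class, its expected norm is within an absolute constant of that of the best valid band designed for that failure rate. No smoothness is assumed.

## 1. Introduction and summary

Let $X_1,\dots,X_n$, $n\ge2$, be independent lifetimes with failure rate function $r$, so that $P(X_i>x)=\exp(-\int_0^x r)$. They may be censored on the right by independent and identically distributed times which are independent of the lifetimes. The censoring distribution is arbitrary, and the uncensored case is included. Let $\mathcal R$ be either the class of all nondecreasing, or the class of all nonincreasing, functions $r:(0,\infty)\to[0,\infty)$ which are integrable near $0$. Fix $0<\alpha\le1/10$.

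A *band* is a pair $L(x),U(x)\in[0,\infty]$, jointly measurable in $x$ and the data, and possibly randomized. It is *honest* if
$$P_r\{L(x)\le r(x)\le U(x)\text{ for all }x>0\}\ge1-\alpha\qquad\text{for every }r\in\mathcal R .$$
Its *width* is
$$W(x)=\min\{1,\ \log^+(U(x)/L(x))\},$$
with $W(x)=1$ if $L(x)=0$ or $U(x)=\infty$. The truncation allows us to treat all ages at once, including those about which the data say almost nothing.

We summarize the width by a *size*
$$\|v\|=\sup_{w\in\mathcal W}\int v\,dw,\qquad v\ge0,$$
where $\mathcal W$ is a given family of $\sigma$-finite measures. Weighted $L^p$ norms, weighted suprema, and the value at one age are all sizes. We suppose that the size of a random step function is measurable, as it is in these examples. For general bands, $E\|W\|$ is read as an outer expectation.

Let $Y(t)$ be the number of units at risk at age $t$. For an interval $J$, let $N(J)$ be the number of failures observed in $J$, and put
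$$T(J)=\int_JY\,dt,\qquad A(J)=\int_JYr\,dt,\qquad M(J)=E_rN(J)=E_rA(J).$$
We write $M(x)$ for $M((0,x])$; this is a continuous function bounded by $n$.

The *naive estimate* of Grenander (1956) and Marshall and Proschan (1965) equals $1/T(J)$ on each interval $J$ between successive failures. Sethuraman and Singpurwalla (1981) smoothed it with a window and obtained asymptotic uniform bands on a finite interval, for twice continuously differentiable $r$ and a bandwidth chosen in advance. Their work leaves open how narrow a band can be at the failure rate actually under test, and whether that width can be reached without knowing this failure rate. For monotone failure rates we answer both questions up to a constant.

**THEOREM 1.1.** *Fix a size. The band of Section 3, which uses only the data, $\alpha$, $\mathcal R$ and the size, is honest under every censoring distribution. For every $n\ge2$, every censoring distribution and every $r\in\mathcal R$, its width $\hat W$ satisfies*
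$$E_r\|\hat W\|\le C\,\inf E_r\|W\|,$$
*where the infimum is over all bands which are honest under that censoring distribution. The constant $C$ is absolute.*

The competing band may thus be designed with knowledge of $r$ and of the censoring distribution. The constant does not depend on these, nor on $n$, $\alpha$ or the size. The value given by our proof is large, and we have not tried to reduce it.

In Section 2 we show that the width of every honest band, however constructed, obeys an inequality of Bonferroni type (Theorem 2.2). In Section 3 we show that every width function obeying this inequality can be attained up to a constant, and that half of the sample suffices to find a nearly best one (Theorem 3.3). Section 4 contains examples. The logarithmic factor in the usual widths turns out to be unavoidable at some failure rates, even for the average width. At others it disappears, even for the maximal width.

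Asymptotic bands under censoring have been studied by Cheng, Hall and Tu (2006), among others. Without a shape restriction, honest procedures cannot adapt to smoothness (Low, 1997; Genovese and Wasserman, 2008) unless some functions are removed from the model (Giné and Nickl, 2010).

Under shape restrictions, Hengartner and Stark (1995) built finite sample envelopes for densities from spacings. Dümbgen (2003) gave multiscale bands in the white noise model which are rate optimal over Hölder classes, and sharp in a weighted supremum norm at smooth functions. Datta, Mukherjee and Sen (2024) treat several variables, and Dümbgen and Walther (2008) give multiscale inference on the monotonicity of a failure rate. In these methods the allowance for multiplicity is fixed in advance.

The idea of comparing a procedure with the best honest one at each single function is taken from Cai, Low and Xia (2013). They achieved this for a confidence interval at one point in Gaussian models, where there is no multiplicity over points. We know of no earlier result of that kind for uniform bands under monotonicity. Our lower bound uses the second moment method for sparse mixtures (Ingster and Suslina, 2003). Choosing Bonferroni weights from part of the sample was proposed in multiple testing by Rubin, Dudoit and van der Laan (2006).

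We shall use the following standard facts (Andersen, Borgan, Gill and Keiding, 1993, Chapters II and III). For bounded predictable $\phi$, the process
$$\mathcal L_t(\phi)=\exp\Big\{\int_0^t\phi\,dN-\int_0^t(e^\phi-1)\,dA\Big\}\tag{1.1}$$
is a nonnegative supermartingale starting at one. Its final value $\mathcal L(\phi)$ has mean one if $\int1\{\phi\ne0\}\,dA$ is bounded by a constant. For nonrandom $\phi$, $\mathcal L(\phi)$ is the likelihood ratio of $re^\phi$ to $r$.

In Sections 2 and 3, $C$ denotes an absolute constant which may change from line to line. Proofs are written for the nondecreasing class, and the changes for the nonincreasing class are noted where they occur.

## 2. The widths which a confidence band can have

Fix $r\in\mathcal R$. For $r(x)>0$ and $\varepsilon>0$, define the intervals
$$J^\pm(x,\varepsilon)=\{t>0:\ \pm(t-x)\ge0,\ |\log r(t)-\log r(x)|<\varepsilon\},$$
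and put
$$h(x,\varepsilon)=\min\{M(J^+(x,\varepsilon)),\ M(J^-(x,\varepsilon))\}.$$
Put $h(x,\varepsilon)=0$ if $r(x)=0$. Thus $h$ is the expected number of failures, on the poorer side of $x$, before $\log r$ has changed by $\varepsilon$. It is nondecreasing in $\varepsilon$. Every age $t$ with $|M(t)-M(x)|<h(x,\varepsilon)$ lies in $J^+\cup J^-$.

A *profile* is a Borel function $\omega:(0,\infty)\to(0,1]$. Given a profile, write
$$h(x)=h(x,\omega(x)),\qquad I(x)=\omega(x)^2h(x),$$
and call $[M(x)-h(x)/4,\ M(x)+h(x)/4]$ the *core* of $x$. We say that $\omega$ is *feasible at level $\beta$* if
$$\sum_j e^{-I(x_j)}\le\beta\tag{2.1}$$
for every finite set of ages $x_j$ with $\omega(x_j)<1$ and disjoint cores. The profile $\omega\equiv1$ is always feasible. Define
$$\Phi(r)=\inf\{\|\omega\|:\ \omega\text{ is feasible at level }\alpha\}.$$

In Theorem 2.1 we bound the number of well separated ages at which an honest band can be narrow. The band is not assumed to be narrow at all these ages simultaneously; it may widen wherever the data look unusual. For this reason the proof perturbs $r$ at many ages at once. Theorem 2.2 converts the bound into (2.1).

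**THEOREM 2.1.** *Let $W$ be the width of an honest band. Let $x_1,\dots,x_m$, $m\ge1$, be ages and let $0<\varepsilon_j\le1/2$. Put $s_j=M(x_j)$ and $h_j=h(x_j,\varepsilon_j)$. Suppose that the intervals $[s_j-h_j/4,s_j+h_j/4]$ are disjoint, and that*
$$P_r\{W(x_j)<\varepsilon_j\}\ge1/4,\qquad \varepsilon_j^2h_j\le\lambda,\qquad j=1,\dots,m .$$
*Then $\max(m,1/\alpha)\le e^{C_0\lambda}$, where $C_0$ is an absolute constant.*

PROOF. For each $j$, with probability at least $0.15$ the band covers $r$ and $W(x_j)<\varepsilon_j$. Hence $r(x_j)>0$, and on that event
$$e^{-\varepsilon_j}r(x_j)<L(x_j)\le U(x_j)<e^{\varepsilon_j}r(x_j).\tag{2.2}$$

Suppose that at least half of the indices have $h_j=M(J_j)$, where $J_j=J^+(x_j,\varepsilon_j)$, and keep only these. Otherwise we use $J^-$, reverse the order of the ages in the selection below, lower $r$ instead of raising it, and use $L$ instead of $U$. For the nonincreasing class, $r$ is lowered on $J^+$ and raised on $J^-$.

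*Selection of the ages.* Put $g_{ij}=\varepsilon_i\varepsilon_jM(J_i\cap J_j)$ and $k=\max\{1,\lfloor(m/2)^{1/2}\rfloor\}$. We claim that there are $k$ indices, renumbered $1,\dots,k$, such that
$$\sum_{j\le k}g_{ij}\le28\lambda,\qquad i\le k .\tag{2.3}$$

At least $k^2$ intervals $[s_j,s_j+h_j]$ are available. Among them, either $k$ are disjoint or $k+1$ have a common point $z$. In the first case (2.3) is clear.

In the second case, let $s_1<\dots<s_{k+1}$ and $d_j=z-s_j$. For $j\le k$ we have $d_j\le h_j$ and $h_j/4<s_{j+1}-s_j\le d_j$. Hence $d_{j+1}\le3d_j/4$, and for $i<j\le k$,
$$g_{ij}\le\varepsilon_i\varepsilon_jh_j\le\lambda(h_j/h_i)^{1/2}\le2\lambda(3/4)^{(j-i)/2}.$$
Summing gives (2.3).

*The alternatives.* For $S\subset\{1,\dots,k\}$, let $r_S$ be the maximum of $r$ and the functions $e^{\varepsilon_j}r(x_j)1_{[x_j,\infty)}$, $j\in S$. Then $r_S\in\mathcal R$ and $r_S=re^{\delta_S}$, where
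$$|\delta_S|\le\min\Big\{\tfrac12,\ \sum_{j\in S}\varepsilon_j1_{J_j}\Big\},\qquad|\delta_{S\cup\{j\}}-\delta_S|\le\varepsilon_j1_{J_j}.$$
Let $\mathcal E=\{j:U(x_j)<e^{\varepsilon_j}r(x_j)\}$. The band fails to cover $r_S$ whenever $\mathcal E$ meets $S$.

Let $y=E_rY$ and $G=\{Y(t)\le100y(t)\text{ for all }t\}$. Since $Y/y$ is a martingale of mean one on $\{y>0\}$, the maximal inequality gives $P_r(G)\ge0.99$. By (2.2),
$$P_r(G\cap\{j\in\mathcal E\})\ge0.14 .\tag{2.4}$$

Put $\phi_S=\delta_S1\{Y\le100y\}$ and $\mathcal L_S=\mathcal L(\phi_S)$, and let $\tilde P_S$ have density $\mathcal L_S$ with respect to $P_r$. This is a probability measure which agrees with $P_{r_S}$ on $G$. Honesty therefore gives
$$\tilde P_S(G\cap\{\mathcal E\cap S\neq\emptyset\})\le\alpha .\tag{2.5}$$

From (1.1) we have the identities
$$\mathcal L(\phi)\mathcal L(\psi)=\mathcal L(\phi+\psi)\exp\int(e^\phi-1)(e^\psi-1)\,dA,$$
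$$\mathcal L(\phi)^2/\mathcal L(\psi)=\mathcal L(2\phi-\psi)\exp\int(e^\phi-e^\psi)^2e^{-\psi}\,dA .$$
Now $dA\le100\,dM$ where $Y\le100y$. With $\kappa=400\cdot28\lambda$, it follows that
$$E_r\mathcal L_S\mathcal L_{S'}\le\exp\Big(400\sum_{i\in S,\,j\in S'}g_{ij}\Big),\qquad E_r\big(\mathcal L_S^2/\mathcal L_{S\cup\{j\}}\big)\le e^\kappa .\tag{2.6}$$

*One age.* Let $D=G\cap\{1\in\mathcal E\}$. By (2.4), (2.5), (2.6) and the Cauchy–Schwarz inequality,
$$0.04\le P_r(D)-\tilde P_{\{1\}}(D)\le\{(e^\kappa-1)\alpha\}^{1/2}.$$
Thus $e^\kappa\ge1+0.0016/\alpha\ge(1/\alpha)^{0.0016}$. This proves the bound on $1/\alpha$, and shows that $\kappa$ exceeds a positive absolute constant.

*Many ages.* Let $S$ contain each index independently with probability $\pi=10^{-2}k^{-1/2}e^{-\kappa}$. Write $p(S)$ for its distribution and put $\bar P=\sum_Sp(S)\tilde P_S$.

For fixed $S'$, the numbers $z_i=400\sum_{j\in S'}g_{ij}$ satisfy $z_i\le\kappa$ and $\sum_i z_i\le\kappa|S'|$, by (2.3). Since $e^z-1\le ze^\kappa/\kappa$ on $[0,\kappa]$,
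$$\sum_Sp(S)\exp\Big(\sum_{i\in S}z_i\Big)\le\exp(\pi e^\kappa|S'|).$$
Averaging over $S'$, and using (2.6) and $\pi e^\kappa\le1$, we obtain
$$E_r(d\bar P/dP_r)^2\le\exp(2k\pi^2e^\kappa)\le\exp(2\cdot10^{-4}).$$
So $\bar P$ and $P_r$ differ by at most $0.01$ on every event.

Define
$$D_{S,j}=G\cap\{j\in\mathcal E\}\cap\{\mathcal E\cap S=\emptyset\},$$
which is empty if $j\in S$. By (2.4) and (2.5), $\sum_Sp(S)\tilde P_S(D_{S,j})\ge0.03$ for every $j$. The second bound in (2.6) gives $\tilde P_S(D_{S,j})^2\le e^\kappa\tilde P_{S\cup\{j\}}(D_{S,j})$. By Jensen's inequality,
$$\sum_Sp(S)\tilde P_{S\cup\{j\}}(D_{S,j})\ge(0.03)^2e^{-\kappa}.\tag{2.7}$$

For fixed $S'$, the events $D_{S'\setminus\{j\},j}=G\cap\{\mathcal E\cap S'=\{j\}\}$, $j\in S'$, are disjoint. By (2.5), their $\tilde P_{S'}$-probabilities sum to at most $\alpha$. Average this over $S'$, and note that $p(S\cup\{j\})\ge\pi p(S)$ for $j\notin S$. Then (2.7) yields
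$$\alpha\ge\pi k(0.03)^2e^{-\kappa}.$$
Hence $k^{1/2}\le Ce^{2\kappa}$. Since $m\le2(k+1)^2$ and $\kappa$ is bounded below, the theorem follows. □

**THEOREM 2.2.** *There is an absolute constant $C_1$ with the following property. Let $W$ be the width of an honest band, let $r\in\mathcal R$, and let*
$$q(x)=\inf\{v:P_r(W(x)\le v)\ge1/4\}.$$
*Then $\min(1,C_1q)$ is a profile which is feasible at level $\alpha$. Consequently $E_r\|W\|\ge3\Phi(r)/(4C_1)$.*

PROOF. Theorem 2.1 with $m=1$, together with $h\le n$, shows that $q(x)>0$. Take $C_1=4\max(1,C_0^{1/2})$ and $\omega=\min(1,C_1q)$.

Let the ages $x_j$ have $\omega(x_j)<1$ and disjoint cores. Put $\varepsilon_j=2q(x_j)$, so that $\varepsilon_j\le\min\{1/2,\omega(x_j)\}$. Number the ages so that $\lambda_j=\varepsilon_j^2h(x_j,\varepsilon_j)$ is nondecreasing. Theorem 2.1 applies to the first $j$ of them and gives $\max(j,1/\alpha)\le e^{C_0\lambda_j}$. Since $I(x_j)\ge4C_0\lambda_j$,
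$$\sum_je^{-I(x_j)}\le\sum_j\alpha^2j^{-2}\le\alpha .$$
Finally, $P_r\{W(x)\ge q(x)\}\ge3/4$, so that $E_r\|W\|\ge\|E_rW\|\ge\frac34\|q\|$. □

## 3. A band from the smoothed naive estimate

Divide the units into two groups of $\lfloor n/2\rfloor$ each, without reference to the data. The first group decides how much to smooth at each age and how to distribute the error probability. The second group supplies the bounds. Subscripts $1$ and $2$ on $N$, $T$ and $A$ indicate the group.

Let $Z_1<\dots<Z_m$ be the failure ages observed in the first group, and let $Z_0=0$. For $k=1,2,4,\dots$ and $1\le i\le m/k$, call $B=(Z_{(i-1)k},Z_{ik}]$ a *block* of order $k_B=k$. There are at most $n$ blocks, and any two are nested or disjoint. The quantity $k_B/T_1(B)$ is the harmonic mean of the $k_B$ values which the naive estimate takes on $B$.

A block is *inner* if it has two neighbours of the same order on each side. We denote these, from left to right, by $B_{-2},B_{-1},B_1,B_2$, and put
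$$d_B=|\log\{T_1(B_{-2})/T_1(B_2)\}| .$$
This is the change in the logarithm of the smoothed naive estimate across $B$.

An *allocation* $a$ assigns to the inner blocks nonnegative multiples $a_B$ of $\alpha/(2n)$, with $\sum a_B\le\alpha$. Its *predicted width* is
$$v_a(x)=\min\Big\{1,\ \min_{B\ni x,\ a_B>0}\Big[d_B+\Big(\frac{\log(1/a_B)}{k_B}\Big)^{1/2}\Big]\Big\}.$$
Each allocation is shared with the larger blocks by putting, for inner $B$,
$$b_B=\frac12\sum_{B'\subseteq B}\frac{k_{B'}}{k_B}\,a_{B'},\qquad\theta_B=\Big(\frac{\log(2/b_B)}{k_B}\Big)^{1/2}.$$
Summing a geometric series shows that $\sum b_B\le\alpha$.

Among the finitely many allocations, choose one which minimizes $\|v_a\|$, breaking ties by a fixed rule. For $b_B>0$, define
$$L_B=e^{-\theta_B}\frac{(N_2(B_{-1})-\theta_Bk_B)^+}{T_2(B_{-1})},\qquad U_B=e^{\theta_B}\frac{N_2(B_1)+\theta_Bk_B}{T_2(B_1)},$$
with $L_B=0$ or $U_B=\infty$ when the corresponding denominator vanishes. The band is
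$$\hat L(x)=\max_{B\ni x}L_B,\qquad\hat U(x)=\min_{B\ni x}U_B,\tag{3.1}$$
where an empty maximum is $0$ and an empty minimum is $\infty$. For the nonincreasing class, the neighbours of a block are numbered from right to left throughout.

Theorem 3.1 gives the coverage of (3.1). Lemma 3.2 shows that the predicted widths are reliable to within any feasible profile, and Theorem 3.3 then bounds the actual width.

**THEOREM 3.1.** *The band* (3.1) *is honest under every censoring distribution.*

PROOF. Condition on the first group. Fix an interval $J$ and positive numbers $\theta$, $k$ and $u$. Apply Markov's inequality to (1.1) with $\phi=\pm\theta1_J$, and use $\theta/(e^\theta-1)\ge e^{-\theta}$ and $\theta/(1-e^{-\theta})\le e^\theta$. We find that each of the inequalities
$$A_2(J)\ge e^{-\theta}(N_2(J)-u\theta k)^+,\qquad A_2(J)\le e^\theta(N_2(J)+u\theta k)\tag{3.2}$$
fails with probability at most $e^{-u\theta^2k}$.

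Take $u=1$, $\theta=\theta_B$ and $k=k_B$. Use the first inequality on $B_{-1}$ and the second on $B_1$. Outside an event of probability at most $\sum b_B\le\alpha$, monotonicity gives
$$L_B\le\frac{A_2(B_{-1})}{T_2(B_{-1})}\le r(x)\le\frac{A_2(B_1)}{T_2(B_1)}\le U_B$$
for all $B$ and all $x\in B$. If a denominator vanishes, the corresponding bound on $r(x)$ is trivial. □

For the rest of this section, $M$, and hence $h$ and $I$, refer to a single group. Call an inner block *full* if $M(B_{-1})$ and $M(B_1)$ are both at least $k_B/4$. Let $o_B$ be the oscillation of $\log r$ on $B_{-1}\cup B\cup B_1$, and put
$$v_a^*(x)=\min\Big\{1,\ \min_{B\ni x,\ B\text{ full},\ b_B>0}(o_B+\theta_B)\Big\}.$$

**LEMMA 3.2.** *Let $\omega$ be feasible at level $\beta\le\alpha$ for a single group. With probability at least $1-\beta$, both of the following hold.*

(i) *Some allocation has $v_a\le C\omega$ at all ages.*

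(ii) *Every allocation has $v_a^*\le C(v_a+\omega)$ at all ages.*

PROOF. Let $K\ge2$ be an absolute constant to be chosen below, and let $\mathcal X=\{x:\omega(x)\le1/(2K)\}$. Outside $\mathcal X$ both assertions are trivial.

For $x\in\mathcal X$, (2.1) gives $I(x)\ge\log(1/\beta)>2$, so that $h(x)>32$. Let $k(x)$ be the power of two with $10k(x)\le h(x)<20k(x)$. Let $Q(x)$ be the dyadic interval $[ik,(i+1)k)$ of length $k=k(x)$ which contains $M(x)$.

Only finitely many intervals $Q$ arise in this way. For each, choose a representative $x_Q\in\mathcal X$ with $Q(x_Q)=Q$, such that $\omega_Q=\omega(x_Q)\le2\omega(x)$ whenever $Q(x)=Q$. Put $I_Q=I(x_Q)$, so that
$$2<I_Q\le20\,\omega_Q^2|Q| .\tag{3.3}$$

*A covering bound.* We first show that
$$\sum_Qe^{-I_Q}\le C\beta,\tag{3.4}$$
with $C$ independent of $K$.

Suppose that the cores of $x,x'\in\mathcal X$ meet and that $h(x')<h(x)/2$. Then $|M(x)-M(x')|<h(x)/2$. Every $t$ with $|M(t)-M(x')|<h(x)/2$ therefore has $|\log r(t)-\log r(x')|<2\omega(x)$. This gives $h(x',2\omega(x))\ge h(x)/2$. Hence $\omega(x')<2\omega(x)$, and
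$$I(x')<4I(x)\,h(x')/h(x).\tag{3.5}$$

Go through the representatives in increasing order of $I$, keeping each one whose core misses the cores already kept. Attach every representative $x$ to a kept one $x'$, possibly itself, such that their cores meet and $I(x')\le I(x)$. Applying (3.5) in both directions gives
$$h(x)>h(x')/4,\qquad I(x)\ge I(x')\max\{1,\ h(x)/(4h(x'))\}.$$
It follows also that $|M(x)-M(x')|\le25k(x)$.

So for each $l\ge0$, at most $C$ representatives attached to $x'$ have $2^l\le4h(x)/h(x')<2^{l+1}$. Each of these has $I(x)\ge I(x')\max(1,2^{l-4})$. Since $I(x')>2$, the representatives attached to $x'$ contribute at most $Ce^{-I(x')}$ to (3.4). Now apply (2.1) to the kept ages.

*The good event.* For a dyadic interval $R=[ik,(i+1)k)$, divide $R^*=[(i-8)k,(i+9)k)$ into 136 cells of length $k/8$. Say that an age $t$ lies in a cell, or in $R^*$, if $M(t)$ does. For $0<\varepsilon\le1/2$, let $\Gamma(R,\varepsilon)$ be the event that, in the first group:

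- every cell holds at most $k/4$ failures;
- every cell contained in $[0,M(\infty)]$ holds at least $k/16$ failures;
- $|N_1(J)-A_1(J)|\le\varepsilon k$ for every interval $J=(t,t']$ of ages lying in $R^*$.

The cell counts are binomial. By Chernoff's bound, the first two requirements fail with total probability at most $272e^{-k/64}$.

For the third, start $N_1-A_1$ from zero at the left end of the ages in $R^*$, and stop when its absolute value first reaches $\varepsilon k/2$. If this happens in $R^*$ and the first requirement holds, then the increment of $A_1$ at that time is at most $35k$, since $N_1-A_1$ has only upward jumps. We have $e^\theta-1-\theta\le\theta^2$ for $|\theta|\le1$. So one of the two supermartingales (1.1), with $\phi=\pm\varepsilon/140$ on these ages, has then reached $e^{\varepsilon^2k/560}$. By the maximal inequality,
$$P_r(\Gamma(R,\varepsilon)^c)\le274\,e^{-\varepsilon^2k/560}.$$

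Let $\Gamma$ be the intersection of the events $\Gamma(R,K\omega_Q)$ over all $Q$ and all dyadic $R\supseteq Q$. By (3.3),
$$P_r(\Gamma^c)\le274\sum_Q\sum_{j\ge0}\exp(-K^22^jI_Q/11200).$$
By (3.4) and $I_Q>2$, we can fix $K$ so large that this is at most $\beta$, and also
$$3\sum_Qe^{-KI_Q}\le\beta/2 .\tag{3.6}$$
We work on $\Gamma$ from now on.

*The blocks near an age.* Let $x\in\mathcal X$ and $Q=Q(x)$. Let $R\supseteq Q$ be dyadic, of length $k\ge k(x)$. Each of the two components of $R^*\setminus R$ either extends past the corresponding end of $[0,M(\infty)]$ or holds at least $4k$ failures. So if $x$ is in an inner block $B$ of order $k$, then $B$ and its four neighbours lie in $R^*$.

Each of these five blocks has $k$ failures. It therefore meets at least four cells and covers at least two, and so $B$ is full. Moreover,
$$|A_1(B_{\pm2})/k-1|\le K\omega_Q\le\min\{1/2,\ 2K\omega(x)\}.\tag{3.7}$$
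By monotonicity, the values of $r$ on $B_{-1}\cup B\cup B_1$ lie between the two ratios $A_1(B_{\pm2})/T_1(B_{\pm2})$. Thus (3.7) gives
$$o_B\le d_B+C\omega(x).\tag{3.8}$$

When $k=k(x)$, the interval $R^*$ lies within distance $9k<h(x)$ of $M(x)$, and hence inside $[0,M(\infty)]$. There are then at least $4k$ failures on each side of $x$, so $x$ does lie in an inner block $B(x)$ of order $k(x)$. On this block and its four neighbours, $|\log r-\log r(x)|<\omega(x)$. Together with (3.7), this gives
$$o_{B(x)}\le2\omega(x),\qquad d_{B(x)}\le C\omega(x).\tag{3.9}$$

*Assertion* (i). Since $Q$ holds at most $2|Q|$ failures, the ages with $Q(x)=Q$ give rise to at most three blocks $B(x)$. Give each of them the amount $e^{-KI_Q}$, and add these amounts over $Q$. Then round up to multiples of $\alpha/(2n)$, which adds at most $\alpha/2$ in all. By (3.6) the result is an allocation. By (3.3),
$$\log(1/a_{B(x)})/k(x)\le KI_Q/|Q|\le80K\omega(x)^2 .$$
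With (3.9), this proves (i).

*Assertion* (ii). We may suppose that $x\in\mathcal X$ and $v_a(x)<1$. Let the minimum defining $v_a(x)$ be attained at $B'$. Put $B=B'$ if $k_{B'}\ge k(x)$, and $B=B(x)$ otherwise. Then $B$ is full and contains $B'$. By (3.8) or (3.9), $o_B\le v_a(x)+C\omega(x)$.

Also $b_B\ge a_{B'}k_{B'}/(2k_B)$. Using $\log(4z)\le2z$ and $\log(1/a_{B'})>2$, we get
$$\theta_B^2\le\frac{\log(1/a_{B'})+\log(4k_B/k_{B'})}{k_B}\le\frac{2\log(1/a_{B'})}{k_{B'}}\le2v_a(x)^2 .$$
This proves (ii). □

**THEOREM 3.3.** *Let $r\in\mathcal R$, and let $\omega$ be feasible at level $\alpha$ for the whole sample. Then the width $\hat W$ of* (3.1) *satisfies*
$$P_r\{\|\hat W\|>Cu^{3/2}\|\omega\|\}\le3\alpha^u,\qquad u\ge1 .$$
*Consequently $E_r\|\hat W\|\le C\Phi(r)$.*

PROOF. Passing from the whole sample to one group multiplies $M$ and $h$ by a common factor, which is at least $1/3$. Enlarging a profile enlarges its cores. Since $\sum e^{-uI_j}\le(\sum e^{-I_j})^u$, the profile $\omega_u=\min(1,2u^{1/2}\omega)$ is feasible at level $\alpha^u$ for one group.

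Apply Lemma 3.2 to $\omega_u$. With probability at least $1-\alpha^u$, the chosen allocation has $\|v_a\|\le C\|\omega_u\|$ by (i), and therefore, by (ii),
$$\|v_a^*\|\le Cu^{1/2}\|\omega\| .\tag{3.10}$$

Now condition on the first group. Consider a full block with $b_B>0$, write $\theta=\theta_B$ and $k=k_B$, and suppose that $u\theta\le1/32$. We require the first inequality of (3.2) on $B_1$, the second on $B_{-1}$, and $N_2(B_{\pm1})\ge k/8$.

Each of these four requirements fails with probability at most $e^{-u\theta^2k}=(b_B/2)^u$. For the last two this follows from Chernoff's bound $e^{-k/32}$. Summed over the blocks, the probability of a failure is at most $2\alpha^u$.

When the requirements hold,
$$U_B\le e^{2\theta}\,\frac{1+8\theta}{1-8u\theta}\,\frac{A_2(B_1)}{T_2(B_1)},\qquad L_B\ge e^{-2\theta}\,\frac{1-8\theta}{1+8u\theta}\,\frac{A_2(B_{-1})}{T_2(B_{-1})}.$$
Hence $\hat W\le o_B+Cu\theta_B$ on $B$. This inequality is trivial if $u\theta_B>1/32$. So $\hat W\le Cu\,v_a^*$ at all ages, and (3.10) gives the first assertion. The second follows by integrating the tail bound and taking the infimum over $\omega$. □

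Theorem 1.1 follows from Theorems 2.2, 3.1 and 3.3. They also show that the least expected size at $r$ equals $\Phi(r)$ up to absolute constants.

Theorem 2.2 has a converse as well. Given a profile $\omega$ which is feasible at level $\alpha$, take $\|v\|=\sup_xv(x)/\omega(x)$ and $u=2$ in Theorem 3.3. We obtain an honest band with
$$P_r\{\hat W(x)\le C\omega(x)\text{ for all }x\}\ge1-\alpha .$$
Thus, up to a constant factor in the width, (2.1) is necessary and sufficient for a width function to be attainable at $r$.

The results also apply when $r/r_0$ is monotone in a known direction, where $r_0>0$ is the failure rate of a known life distribution. It suffices to replace each age $x$ by $\int_0^xr_0$, which leaves logarithmic widths unchanged. For instance, $r_0(x)=x^{-1/2}$ admits the bathtub rate $x^{-1/2}+x^2$.

## 4. Examples

We take uncensored data and the nondecreasing class, fix $\alpha$, and let $n\to\infty$. The size is the norm of $L^p[t_1,t_2]$, where $0<t_1<t_2<\infty$, and $x_0$ denotes a point of $(t_1,t_2)$. Constants may now depend on $r$, $\alpha$, $p$ and the interval. In each example $M'(x)\asymp n$ near $[t_1,t_2]$. Profiles equal one wherever they are not specified.

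**(a) Steady wear.** Let $r$ have a continuous positive derivative near $[t_1,t_2]$, and put $\varepsilon_n=(\log n/n)^{1/3}$. Then
$$\Phi(r)\asymp\varepsilon_n,\qquad1\le p\le\infty .$$

Here $h(x,\varepsilon)\asymp n\varepsilon$ for $\varepsilon\le1$. For the profile $C\varepsilon_n$ on $[t_1,t_2]$, a family of disjoint cores has $O(n^{1/3})$ members. So this profile is feasible when $C$ is large.

Conversely, let $\omega$ be feasible, and consider the ages of $[t_1,t_2]$ at which $\omega\le c\varepsilon_n$. For small $c$, each has $e^{-I}\ge n^{-1/12}$, and any two at distance at least $\varepsilon_n$ have disjoint cores. By (2.1), these ages form a set of measure $O(\varepsilon_nn^{1/12})$, which tends to zero.

Every honest band therefore pays the logarithmic factor at nearly all ages. At any one prescribed age, (2.1) allows the width $n^{-1/3}$. Hence no single band is optimal for all sizes, and the dependence on the size in Theorem 1.1 cannot be removed.

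**(b) Onset of wear at an unknown age.** Let $r(x)=1+\{(x-x_0)^+\}^\gamma$ with $0<\gamma<1$, and let $p=\infty$. Then
$$\Phi(r)\asymp n^{-\gamma/(2\gamma+1)},$$
with no logarithmic factor.

For small $\varepsilon$, put $\ell=\varepsilon^{1/\gamma}$. On $[x_0-\ell,x_0]$ we have $h(x,\varepsilon)\le Cn\ell$, so (2.1) for a single age gives the lower bound.

On all of $[t_1,t_2]$ we have $h(x,\varepsilon)\ge cn\ell(1+|x-x_0|/\ell)^{1-\gamma}$. For the constant profile $\varepsilon$, a set of ages with disjoint cores thus has $O(1)$ points in each interval of length $\ell$. The sum in (2.1) is at most
$$C\sum_{i\ge1}\exp(-cn\ell\varepsilon^2i^{1-\gamma}).$$
This is below $\alpha$ once $n\ell\varepsilon^2$ exceeds a large constant.

**(c) A jump at an unknown age.** Let $r=1$ on $(0,x_0)$ and $r=3$ on $[x_0,\infty)$. Then
$$\Phi(r)\asymp\begin{cases}n^{-1/2},&1\le p<2,\\ (\log n\,\log\log n/n)^{1/2},&p=2,\\ n^{-1/p},&2<p<\infty.\end{cases}$$

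Here $h(x,\varepsilon)\asymp n|x-x_0|$ and $h(x,\varepsilon)\le|M(x)-M(x_0)|$ for all $\varepsilon\le1$. Let $D_j$, for $0\le j\le j_n\asymp\log n$, be the nonempty sets of ages in $[t_1,t_2]$ with $2^j\le n|x-x_0|<2^{j+1}$. A set of ages with disjoint cores has $O(1)$ points in each $D_j$. So the profile given on $D_j$ by
$$\omega^2=\min\{1,\ C2^{-j}\log(2+\min(j,j_n-j))\}$$
is feasible for large $C$. Its norm gives the three upper bounds.

For a single age, (2.1) gives $\omega(x)^2\ge\min\{1,c/(n|x-x_0|)\}$, which yields the lower bounds for $p\ne2$.

For $p=2$, note that ages from sets $D_j$ whose indices differ by a large enough constant have disjoint cores. By (2.1), for small $c$ only $O(j_n^{1/2})$ of the sets $D_j$ contain an age with $\omega^2<\min(1,c2^{-j}\log j_n)$. Each remaining set with $j<j_n$ and $2^j\ge\log j_n$ contributes at least a multiple of $n^{-1}\log j_n$ to $\int\omega^2$. This gives the lower bound.

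For comparison, the usual multiscale calibration adds a margin of order $\{\log(en/k)/k\}^{1/2}$ to an average of $k$ observations, wherever they lie. Balancing this margin against the bias leads to $(\log n/n)^{\gamma/(2\gamma+1)}$ in (b). In (c) it leads to $n^{-1/2}\log n$ for $p=2$ and to $(\log n/n)^{1/p}$ for $p>2$. The band (3.1) attains the smaller orders above without knowing $x_0$, $\gamma$, or which example it faces.
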